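# Proper Learnability of Subclasses of k-Juntas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the projection-closed subclasses of $k$-juntas by the parameterized complexity of learning them properly. Call a class *algebraic* if fixing boundedly many variables turns each member into polynomials of bounded degree over prime fields of bounded size. Algebraic classes are properly learnable with polynomially many equivalence queries and a W[1] oracle. For every other class, no fixed-parameter number of proper equivalence queries suffices, and an fpt algorithm for the consistency problem would decide CNF satisfiability in subexponential time. The main new tool is a partition of the nonzero vectors of $\{0,1\}^n$ into two sets of degree $O(n^{4/5})$, one over $\mathbb F_p$ and the other over $\mathbb F_q$.

**Subject Classification:** Learning theory, parameterized complexity.

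## 1 Introduction

A *$k$-junta* is a boolean function with at most $k$ relevant variables. Arvind, Köbler and Lindner [3] studied the learnability of $k$-juntas with $k$ as the parameter. They proved that finding a $k$-junta consistent with a sample is W[2]-hard within every concept class that contains the monotone monomials. They also showed that monomials cannot be learned with a fixed-parameter number of equivalence queries unless the hypotheses have many relevant variables.

All of their lower bounds come from monomials, and many natural classes contain no long monomials. Examples are the parities, the low-degree polynomials, and the functions that count modulo a fixed number. We ask *which subclasses of juntas are easier to learn properly than monomials*. We assume only that the class is closed under projections, that is, under substituting constants and literals for variables.

Earlier work treats individual classes. The consistency problem for sparse parities is W[1]-hard [11], even approximately [6]. The inapproximability of parameterized set cover [18,19] limits the learning of monomials by larger juntas. Brand, Ganian and Simonov [8] relate parameterized PAC learning to consistency problems in general. Among classification results, the closest are those of Dalmau [10], for learning quantified formulas over a finite basis, and of Bringmann, Fischer and Künnemann [9], for the running time exponent of a problem resembling consistency with one fixed predicate. We know of no classification for arbitrary projection-closed classes.

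In this paper we show that the dividing line is low degree over a single prime field. Roughly, a class is *algebraic* if, after boundedly many variables are fixed, each member has bounded degree over some $\mathbb F_p$.

For a decidable algebraic class, the consistency problem is either in P or W[1]-complete under randomized reductions. Moreover, the class is properly learnable with a W[1] oracle and a number of equivalence queries that is polynomial in $n$ and independent of $k$.

For every other class, we prove unconditionally that no fixed-parameter number of equivalence queries suffices, even with hypotheses that have $n^{o(1)}$ relevant variables. We also show that an fpt algorithm for the consistency problem would decide CNF formulas with $N$ variables and size $s$ in time $2^{o(N)}s^{O(1)}$. This consequence is not known to follow from FPT = W[1]. Thus counting modulo 8 or 9 lies on the easy side, and counting modulo 6 on the hard side.

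The lower bounds simulate an OR of $t$ bits by applying a member of the class to monomials of degree $o(t)$. For counting modulo 6 this can be done with the polynomial of Barrington, Beigel and Rudich [4]. Their construction writes OR as $a\vee b$, where $a$ has low degree over $\mathbb F_2$ and $b$ has low degree over $\mathbb F_3$. A class may, however, offer only the exclusive or of a parity and a count modulo 3. Then $a$ and $b$ must have disjoint supports. We construct such a pair with degree $O(t^{4/5})$. A compactness argument, adapted from the theory of nilspaces, shows that this construction covers all remaining classes.

Section 2 fixes notation. Section 3 constructs the representation of OR, and Section 4 shows that every non-algebraic class can simulate OR. Sections 5 and 6 treat PAC learning and exact learning.

## 2 Preliminaries

### 2.1 Parameterized Complexity

An *fpt algorithm* runs in time $\gamma(k)s^{O(1)}$ on inputs of size $s$ with parameter $k$, where $\gamma$ is computable. We use the following facts from [12].

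- The clique problem is W[1]-complete, and the set cover problem is W[2]-complete.
- Deciding whether a CNF formula has a satisfying assignment of weight $k$ is in W[2].
- Deciding whether a finite structure satisfies an existential first-order sentence, with the length of the sentence as parameter, is in W[1].

The problem Log-CNF-SAT asks whether a CNF formula of size $s$ with at most $\kappa\log s$ variables is satisfiable, where $\kappa$ is the parameter. An fpt algorithm for it gives a $2^{o(N)}s^{O(1)}$ time algorithm for all CNF formulas with $N$ variables [12, Chapter 16]. The problem is not known to be in W[1].

### 2.2 Concept Classes and Polynomials

We identify assignments with subsets of $[n]$. We write $|x|$ for Hamming weight, $\oplus$ for symmetric difference, and $[\![\varphi]\!]$ for the truth value of a statement $\varphi$. A *$t$-cube* is a map on $\{0,1\}^t$ of the form
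$$c(\epsilon)=x\oplus\bigoplus_{i:\epsilon_i=1}B_i,$$
where $B_1,\dots,B_t$ are pairwise disjoint and possibly empty. The *projections* of $f$ are the functions $f\circ c$.

Throughout, $\mathcal C=\bigcup_nC_n$ is a class of boolean functions closed under projections. The $k$-juntas in $C_n$ are then exactly the functions $g(x_{i_1},\dots,x_{i_k})$ with $g\in C_k$. We represent them by the table of $g$ and the list of indices. A learner is *proper* if all its hypotheses have this form. The class is *decidable* if its set of truth tables is decidable.

The *degree* of a function $s:\{0,1\}^n\to\mathbb Z_m$ is that of its multilinear polynomial. For boolean $s$ we denote it by $\deg_m s$. Put
$$\partial s(c)=\sum_\epsilon(-1)^{|\epsilon|}s(c(\epsilon)).$$
By Möbius inversion, $s$ has degree at most $D$ if and only if $\partial s$ vanishes on all $(D+1)$-cubes.

**Definition 1.** A function $f$ is *$K$-algebraic* if there is a set $Z$ of at most $K$ variables with the following property. For every assignment $\zeta$ to $Z$ there is a prime $p_\zeta\le K$ such that the restriction $f_\zeta$ has degree at most $K$ over $\mathbb F_{p_\zeta}$. A class is *algebraic* if, for some $K$, all its members are $K$-algebraic.

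**Definition 2 ([3]).** In the problem $\mathrm{Cons}(\mathcal C)$ we are given labelled examples $(x,\beta)\in\{0,1\}^n\times\{0,1\}$ and a parameter $k$. We must decide whether some $k$-junta in $C_n$ agrees with all of them.

The next lemma is standard.

**Lemma 3.** *Let $P$ be a power of the prime $p$.*

1) *If $\sigma$ has degree at most $D$ over $\mathbb Z_P$, then every boolean function of the value of $\sigma$ has degree at most $PD$ over $\mathbb F_p$.*
2) *Every boolean function $s$ satisfies $\deg_Ps\le P\deg_ps$.*

*Proof.* 1) Write $\sigma$ as a sum of monomials, with repetitions. By Lucas' theorem, every function from $\mathbb Z_P$ to $\mathbb F_p$ is a linear combination of the functions $w\mapsto\binom wi$ with $i<P$. The expression $\binom\sigma i$ is the $i$-th elementary symmetric polynomial in the monomials.

2) If an integer polynomial $R$ is congruent to $s$ modulo $p$, then $R^P$ is congruent to $s$ modulo $P$. □

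## 3 Computing OR with Two Primes

**Theorem 4.** *Let $p\ne q$ be fixed primes. For every $n$ one can compute boolean functions $a,b$ on $\{0,1\}^n$ with $\deg_pa=O(n^{4/5})$ and $\deg_qb=O(n^{4/5})$ such that, over the integers,*
$$a(u)+b(u)=\mathrm{OR}(u)\qquad\text{for all }u.$$

The proof starts with Chinese remaindering, as in [4]. It then uses the known fact that a sum modulo $p$ of exponentially many tests modulo $q$ can recognize the zero vector (see [5]). The new step is to switch these tests on and off with a Reed–Solomon code, so that only a few are active whenever the degree over $\mathbb F_q$ matters.

*Proof.* By padding with variables set to zero, we may assume $n=h^5$ with $h\ge2$. Divide the variables into $h^2$ *groups* of size $h^3$, and divide each group into $h$ *blocks* of size $h^2$. Let $P$ be the least power of $p$ greater than $h^2$, and let $Q$ be the least power of $q$ that is at least $h$.

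Let $z_j(u)=1$ if the weight of $u$ on group $j$ is not divisible by $P$, and $z_j(u)=0$ otherwise. Define $y_i(u)$ in the same way for block $i$ and modulus $Q$. Thus $z$ has $h^2$ bits and $y$ has $h^3$ bits. If $y=0$ and $z=0$, then every group has weight divisible by $PQ>h^3$. Hence
$$u=0\iff y=0\text{ and }z=0.$$
By Lemma 3, and because a degree never exceeds the number of variables,
$$\deg_pz_j=O(h^2),\quad\deg_qz_j\le h^3,\quad\deg_py_i\le h^2,\quad\deg_qy_i=O(h).\tag{1}$$

Put $e=h^2\lceil\log_2q\rceil$. Choose distinct elements $\theta_v\in\mathbb F_{p^e}$ indexed by $v\in\mathbb F_q^{h^2}$. Cut $y$ into $h$ pieces of $h^2$ bits, and send each piece into $\mathbb F_{p^e}$ by an injective $\mathbb F_p$-linear map. Use the results as the coefficients of a univariate polynomial $\hat y$ of degree less than $h$. Define the integer
$$A=\sum_{v}[\![\hat y(\theta_v)=0]\!]\cdot\bigl([\![\langle v,z\rangle=0]\!]-[\![\langle v,z\rangle=1]\!]\bigr),$$
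where the inner products are taken in $\mathbb F_q$. Set
$$a=[\![\,p\mid A\,]\!],\qquad b=[\![\,y\neq0\text{ and }p\nmid A\,]\!].$$

If $y\ne0$, then $a+b=1$. If $y=0$ and $z\ne0$, then the first factor is 1 in every term, and $\langle v,z\rangle$ takes the values 0 and 1 equally often. So $A=0$ and $(a,b)=(1,0)$. If $y=0$ and $z=0$, then $A=q^{h^2}$ and $(a,b)=(0,0)$. This proves $a+b=\mathrm{OR}$.

The condition $\hat y(\theta_v)=0$ consists of $e$ linear equations in $y$ over $\mathbb F_p$. By (1), its indicator has degree at most $(p-1)eh^2=O(h^4)$ in $u$. Again by (1), every function of $z$ has degree $O(h^4)$ in $u$ over $\mathbb F_p$. Since $a\equiv1-A^{p-1}\pmod p$, we get $\deg_pa=O(h^4)$.

Now fix a value $\eta\ne0$ of $y$. The polynomial $\hat\eta$ has fewer than $h$ roots. So $b$ becomes a function $b_\eta$ of fewer than $h$ linear forms in $z$ over $\mathbb F_q$, and $b_\eta$ has degree at most $(q-1)h$ in $z$. From
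$$b=\sum_{\eta\ne0}[\![y=\eta]\!]\,b_\eta(z)$$
and (1) we obtain $\deg_qb\le h^3\cdot O(h)+(q-1)h\cdot h^3=O(h^4)$. □

In particular, $qa+pb$ is a polynomial of degree $O(n^{4/5})$ modulo $pq$ that vanishes only at the origin and takes just two other values. The construction in [4] has degree $O(\sqrt n)$ and takes three.

**Definition 5.** The class $\mathcal C$ *expresses OR* if there is a bit $\beta$ with the following property. For every $t$ one can compute a number $k$, a function $g\in C_k$, and nonempty sets $T_1,\dots,T_k\subseteq[t]$ of size at most $d(t)=O(t^{4/5})$, such that
$$g\Bigl(\prod_{i\in T_1}u_i,\dots,\prod_{i\in T_k}u_i\Bigr)=\beta\oplus\mathrm{OR}(u),\tag{2}$$
and $g$ has value $1-\beta$ on all assignments of weight one.

**Lemma 6.** *Each of the following conditions implies that $\mathcal C$ expresses OR.*

1) *There is a bit $\beta$ such that $\beta\oplus\mathrm{OR}_t\in\mathcal C$ for all $t$.*
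2) *There are powers $P,Q$ of two distinct primes and a function $F:\mathbb Z_P\times\mathbb Z_Q\to\{0,1\}$ with $F(1,0)\ne F(0,0)\ne F(0,1)$, such that $F(|x|,|y|)\in\mathcal C$ for disjoint tuples $x,y$ of variables of all lengths.*

*Proof.* In the first case take $T_i=\{i\}$.

In the second case take $a,b$ from Theorem 4. Both vanish at 0. By Lemma 3, they are congruent modulo $P$ and $Q$, respectively, to sums of nonconstant monomials of degree $O(t^{4/5})$, with repetitions. Let $g=F(|x|,|y|)$, with one variable of $x$ for each monomial of the first sum and one variable of $y$ for each monomial of the second. The argument of $F$ is $(0,0)$ when $u=0$, and is $(1,0)$ or $(0,1)$ otherwise. So Definition 5 holds with $\beta=F(0,0)$. □

## 4 Classes That Are Not Algebraic

**Theorem 7.** *If $\mathcal C$ is not algebraic, then it satisfies one of the two conditions of Lemma 6.*

We prove this by passing to an infinite limit of functions in $\mathcal C$. The tools are adapted from the theory of nilspaces. The cube groups and the tower of abelian extensions follow Host, Kra and Maass [16] and Antolín Camarena and Szegedy [2]. For the use of ultrafilters compare [13], and for the splitting into primes compare [17]. Our cubes must have disjoint blocks, so we give the argument in full.

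### 4.1 Functions without Isolated Corners

A function $F$, with values in any set, is *$j$-free* if there is no $j$-cube on which $F$ takes one value at a single vertex and a second value at all other vertices. Projections and tuples of $j$-free functions are $j$-free. A single variable is $j$-free for $j\ge2$. If condition 1) of Lemma 6 fails, then for some $j\ge2$ all members of $\mathcal C$ are $j$-free.

**Lemma 8.** *There are numbers $r(j,s)$ with the following properties. Let $F$ be $j$-free with at most $s$ values.*

1) *Every $r(j,s)$-cube $c$ has a vertex $\epsilon\ne0$ with $F(c(\epsilon))=F(c(0))$.*
2) *Two $j$-free boolean functions on $r(j,4)$ variables cannot differ at exactly one point.*
3) *For every $t$-cube $c$ in $\{0,1\}^n$ there is a set $W$ of fewer than $r(j,s^{2^t})$ variables such that $F(c(\epsilon)\cap W)=F(c(\epsilon))$ for all $\epsilon$.*

*Proof.* The finite unions theorem [14] states that, for large $r$, every $s$-colouring of the nonempty subsets of $[r]$ admits $j$ disjoint nonempty sets all of whose nonempty unions have the same colour. Apply it to $F\circ c$. By $j$-freeness that colour is $F(c(0))$, which proves 1).

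For 2), apply 1) to the pair of functions, with $c(0)$ the point where they differ.

For 3), the map $W\mapsto(F(c(\epsilon)\cap W))_\epsilon$ is $j$-free. Take a minimal $W$ with the same value as $[n]$. If $W$ were too large, 1) would let us remove a nonempty subset without changing the value. □

### 4.2 Cube Systems

**Definition 9.** A *cube system* consists of the following data.

- A compact space $Y$ whose clopen sets separate points, with a base point $o$.
- A transitive group $E$ of permutations of $Y$ and an integer $M\ge2$ with $g^M=1$ for all $g\in E$. The permutations need not be continuous.
- For each $t\ge0$, a group $H^t$ of maps $\{0,1\}^t\to E$ under pointwise multiplication, with $H^0=E$ and $H^1=E\times E$.

We require that $h\circ c\in H^{t'}$ whenever $h\in H^t$ and $c$ is a $t'$-cube in $\{0,1\}^t$. We also require that $Y^{[t]}=H^to$ is closed in $Y^{\{0,1\}^t}$.

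Constant maps belong to $H^t$, so $Y^{[t]}=H^ty$ for every $y\in Y$. For $S\subseteq[t]$, let $[g]_S$ be the map with value $g$ on the supersets of $S$ and value 1 elsewhere. Put
$$E_t=\{g:[g]_{[t]}\in H^t\}.$$
Then $E=E_0=E_1\supseteq E_2\supseteq\cdots$, and $[g]_S\in H^t$ whenever $g\in E_{|S|}$. The commutator of $[g]_{\{t+1\}}$ and $[g']_{[t]}$ shows that $[E,E_t]\subseteq E_{t+1}$.

The system has *step $d$* if $E_{d+1}=1$, and we assume this from now on. If $d=0$, then $Y$ is a point. If $d\ge1$, then $A=E_d$ is central in $E$. By transitivity, $A$ acts freely.

**Lemma 10.** *Let $d\ge1$.*

1) *The map $(y,\dots,y,z)$, with $z$ at the vertex $[t]$, lies in $Y^{[t]}$ if and only if $z\in E_ty$.*
2) *Let $a:\{0,1\}^{d+1}\to A$. If both $c$ and $ac$ lie in $Y^{[d+1]}$, then the alternating product of the values of $a$ is 1.*
3) *$A$ is a profinite group acting continuously on $Y$, and $\bar Y=Y/A$ is a cube system of step $d-1$.*

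*Proof.* 1) One direction is immediate. For the other, write the map as $hy$ with $h\in H^t$, and go through the sets $S\ne[t]$ in order of size. Suppose that $h$ is 1 on all earlier sets. Then $g=h(S)$ lies in $E_{|S|}$ and fixes $y$. Replacing $h$ by $h[g^{-1}]_S$ preserves $hy$ and the earlier values, and makes $h(S)=1$. At the end, $h([t])\in E_t$.

2) Write $c=ho$. Since $A$ is central, $ao=h^{-1}ac\in Y^{[d+1]}$. Möbius inversion gives $a=\prod_S[b_S]_S$ with $b_S\in A$. The factors with $|S|\le d$ lie in $H^{d+1}$ and can be cancelled. By 1) and freeness, $b_{[d+1]}=1$, which is the claim.

3) By 1), the orbit $Ao$ is closed, and we give $A$ its topology. For $a\in A$ and $y,z\in Y$, consider the map on $\{0,1\}^{d+1}$ whose two halves are $(o,\dots,o,ao)$ and $(y,\dots,y,z)$. Multiply it by $[a^{-1}]_{[d]}$ and by $[g]_{\{d+1\}}$, where $gy=o$. This gives $(o,\dots,o,ga^{-1}z)$. So the map lies in $Y^{[d+1]}$ exactly when $z=ay$.

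The action therefore has a closed graph, and it is continuous by compactness. In particular $A$ is a compact, totally disconnected group. If $U$ is clopen then so is $AU$, so clopen sets separate the points of $\bar Y$. The images of $E$ and $H^t$ make $\bar Y$ a cube system.

Finally, every map $\{0,1\}^d\to A$ lies in $H^d$, by Möbius inversion. Hence $(\bar y,\dots,\bar y,\bar z)\in\bar Y^{[d]}$ implies $(y,\dots,y,z)\in Y^{[d]}$, and so $\bar y=\bar z$. Thus the quotient has step $d-1$. □

The group $E$ is nilpotent of finite exponent, so it is the direct product of its Sylow subgroups $E^{(p)}$ for $p\mid M$. The projection onto $E^{(p)}$ is a power map $g\mapsto g^{e_p}$, where $e_p$ depends only on $M$ and $p$. It preserves the stabilizer of $o$ and each group $H^t$. Therefore
$$\pi_p(go)=g^{e_p}o$$
is well defined and maps $Y^{[t]}$ into itself. Together the maps $\pi_p$ identify $Y$ with $\prod_pE^{(p)}o$, and $E^{(p)}$ acts only on the $p$-th coordinate. These maps commute with the passage to $\bar Y$.

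If $a\in A$ and both $y$ and $ay$ are fixed by $\pi_p$, then freeness gives $a=a^{e_p}\in E^{(p)}$. We use this twice below.

**Lemma 11.** *Each $\pi_p$ is continuous.*

*Proof.* Call a sequence $(y_l)_{l\in\mathbb Z}$ a *path* if $\epsilon\mapsto y_{l+|\epsilon|}$ lies in $Y^{[t]}$ for all $l$ and $t$. Let $M'$ be the largest divisor of $M$ prime to $p$.

We claim that $\pi_p$ is constant on every path of period $M'$. After applying $\pi_p$, we may assume that it fixes every $y_l$. By induction on the step, the image of the path in $\bar Y$ is constant. So $y_l=a_ly_0$ with $a_l\in A\cap E^{(p)}$.

Write this group additively, and let $\Delta$ be the difference operator on sequences. Lemma 10(2) gives $\Delta^{d+1}a=0$. Periodicity gives
$$0=\bigl((1+\Delta)^{M'}-1\bigr)a=\bigl(M'+\Delta R(\Delta)\bigr)\Delta a$$
for an integer polynomial $R$. On the sequences annihilated by $\Delta^{d+1}$, multiplication by $M'$ is invertible and $\Delta$ is nilpotent. Hence $\Delta a=0$, which proves the claim.

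Conversely, if $\pi_py=\pi_pz$, then $z=gy$ for some $g$ with $g^{M'}=1$, and $(g^ly)_l$ is a path of period $M'$. So $\pi_py=\pi_pz$ holds exactly when $y,z$ are consecutive on such a path. These paths form a compact set, so the relation is closed.

Now $z=\pi_py$ holds exactly when $\pi_pz=\pi_py$ and $\pi_qz=\pi_qo$ for all $q\ne p$. Thus $\pi_p$ has a closed graph and is continuous. □

A function $s:Y\to\mathbb Z_m$ has *finite degree* if $\partial s$ vanishes on some $Y^{[D+1]}$. Equivalently, $s\circ c$ has degree at most $D$ for all $t$ and all $c\in Y^{[t]}$. Call a continuous boolean function *$p$-polynomial* if it has finite degree over $\mathbb F_p$. Boolean combinations of $p$-polynomial functions are $p$-polynomial.

We will use a simple consequence of compactness. Consider continuous maps from a compact space to finite sets. If a family of such maps separates every two points at which another such map $\rho$ differs, then $\rho$ is a function of finitely many members of the family.

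**Lemma 12.** *Every continuous $f:Y\to\{0,1\}$ with $f=f\circ\pi_p$ is $p$-polynomial.*

*Proof.* By the preceding remark, it suffices to separate any $y,z$ with $\pi_py\ne\pi_pz$ by a $p$-polynomial function. We use induction on the step. If $\pi_py$ and $\pi_pz$ have different images in $\bar Y$, we pull back a function from $\bar Y$.

Otherwise $\pi_pz=a_0\pi_py$ with $1\ne a_0\in A\cap E^{(p)}$. Since $A$ is profinite and abelian, there are a power $P$ of $p$ and a continuous homomorphism $\chi:A\to\mathbb Z_P$ with $\chi(a_0)\ne0$. We construct a continuous $\sigma:Y\to\mathbb Z_P$ such that
$$\sigma(ax)=\chi(a)+\sigma(x)\qquad\text{for all }a\in A,\ x\in Y.\tag{3}$$
On a single orbit, (3) defines a continuous function once one value is chosen. It extends continuously to $Y$, since disjoint closed sets can be separated by clopen sets. The set of $x$ at which the extension satisfies (3) for all $a$ is $A$-invariant, and it is clopen because $A$ is compact. Cover $Y$ by finitely many such sets, make them disjoint, and combine the corresponding extensions.

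The continuous function $\tau=\sigma\circ\pi_p$ separates $y$ and $z$. By Lemma 3(1), it remains to show that $\tau$ has finite degree.

For $c\in Y^{[d+1]}$, equation (3) and Lemma 10(2) show that $\partial\tau(c)$ depends only on the image of $\pi_pc$ in $\bar Y^{[d+1]}$. By induction and compactness, $\partial\tau(c)$ is therefore a fixed function of finitely many bits $s_i(\bar c(\epsilon))$, where the $s_i$ are $p$-polynomial on $\bar Y$.

Now let $c\in Y^{[d+1+t]}$. By Lemma 3(2), each bit $s_i(\bar c(\epsilon,\eta))$ has bounded degree over $\mathbb Z_P$ as a function of $\eta\in\{0,1\}^t$. Hence $\eta\mapsto\partial\tau(c(\cdot,\eta))$ has degree at most some $D$ independent of $c$ and $t$. Taking $t=D+1$ shows that $\partial\tau$ vanishes on $Y^{[d+D+2]}$. □

### 4.3 Proof of Theorem 7

Suppose that $\mathcal C$ is not algebraic and that both conditions of Lemma 6 fail. Fix $j\ge2$ such that all members of $\mathcal C$ are $j$-free. For each $K\ge2$ choose $f_K\in C_{n_K}$ that is not $K$-algebraic.

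*The limit function.* Fix a nonprincipal ultrafilter on the indices $K$. Let $I$ be the ultraproduct of the sets $[n_K]$, and let $G$ be the group of finite subsets of $I$ under $\oplus$. After choosing representatives for the elements of $I$, each $x\in G$ gives sets $x_K\subseteq[n_K]$. Define $f(x)=\lim_Kf_K(x_K)$. For every cube $c$ in $G$ we have $f\circ c\in\mathcal C$. In particular $f$ is $j$-free.

Embed $G$ in $\{0,1\}^I\times\{0,1\}^G$ by $x\mapsto(x,(f(x\oplus z))_{z\in G})$, and let $X$ be its closure. Translation by $x$ extends to a homeomorphism $T_x$ of $X$, and $f$ extends continuously. Every finite tuple of coordinates of $X$ is $j$-free on $G$. Let $X^{[t]}$ be the closure of the set of $t$-cubes in $G$.

*Every orbit in $X$ is dense.* Otherwise the closure of the orbit of some $y$ misses the point $\emptyset$. Then some finite tuple $F$ of coordinates satisfies $F(T_zy)\ne F(\emptyset)$ for all $z\in G$. For each finite $W$, approximating $y$ gives a set $B\in G$ with $F(B\oplus z)\ne F(\emptyset)$ for all $z\subseteq W$. We may replace $B$ by $B\setminus W$. Choose $B_1,B_2,\dots$ in this way, taking for $W$ the union of the earlier sets. No nonempty union of these disjoint sets has the value $F(\emptyset)$, contrary to Lemma 8(1).

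*Each fibre is a cube system.* Fix $\omega\in\{0,1\}^I$, and let $Y$ be the set of points of $X$ with first component $\omega$. Call an ultrafilter $\mathcal U$ on the $t$-cubes of $G$ *far* if, for each $i\in I$, almost all cubes have no vertex containing $i$. Such an ultrafilter defines maps $h(\epsilon):Y\to Y$ by
$$h(\epsilon)y=\lim_{c\to\mathcal U}T_{c(\epsilon)}y.$$
Let $H^t$ consist of all these $h$, and put $E=H^0$.

For a fixed cube $c$, the map $c\oplus c'$ is a cube for almost all $c'$ in any far ultrafilter. Each $T_x$ is continuous, so the product of two elements of $H^t$ is given by the iterated limit over $c\oplus c'$. This is again a limit along a far ultrafilter. Thus $H^t$ is a monoid. Taking images of ultrafilters shows closure under composition with cubes, and shows that $(1,g)\in H^1$ for $g\in E$.

For every $o\in Y$, density of its orbit implies that $X^{[t]}$ is the closure of the maps $\epsilon\mapsto T_{c(\epsilon)}o$. A limit of these maps has all its vertices in $Y$ exactly when the ultrafilter is far. Hence
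$$H^to=X^{[t]}\cap Y^{\{0,1\}^t}.\tag{4}$$
This set is closed, and the case $t=0$ gives transitivity.

Next, let $g\in E$ and $y\in Y$, and let $\alpha_l$ be a fixed coordinate of $g^ly$ for $l\ge0$. The map $\epsilon\mapsto g^{l+|\epsilon|}$ lies in $H^t$, so $\epsilon\mapsto\alpha_{l+|\epsilon|}$ is $j$-free by (4). Put $r=r(j,4)$. By Lemma 8(2), any $r$ consecutive terms of the sequence determine both the next and the previous term. So the sequence is purely periodic, with period at most $2^r$. It follows that $g^M=1$ for $M=(2^r)!$. Thus $E$ and all $H^t$ are groups, and $H^1=E\times E$. Finally, (4) and the $j$-freeness of the coordinates give $E_j=1$.

*On each fibre, $f$ involves only one prime.* View $Y$ as $\prod_pE^{(p)}o$. Call a point *sensitive* in a coordinate if changing that coordinate alone can change $f$.

Suppose that $y$ is sensitive in two coordinates $p\ne q$. Then there are $g\in E^{(p)}$ and $g'\in E^{(q)}$ with $f(gy)\ne f(y)\ne f(g'y)$. Put $F(\alpha,\alpha')=f(g^\alpha g'^{\alpha'}y)$, with the arguments taken modulo the orders of $g$ and $g'$. By (4), all functions $F(|\epsilon|,|\epsilon'|)$ belong to $\mathcal C$. This is condition 2) of Lemma 6, which we excluded.

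So each point is sensitive in at most one coordinate. Suppose that $f$ is nonconstant on some line in direction $p$. Every point of that line is sensitive in $p$, so moving the line in any other direction preserves its values. Repeating this shows that $f=f\circ\pi_p$. The same identity holds if $f$ is constant on $Y$. In either case Lemma 12 shows that $f$ is $p$-polynomial on $Y$ for some $p$.

*Return to finite functions.* For each $\omega$ we now have $p$ and $D$ such that $\partial f\equiv0\pmod p$ on $Y^{[D+1]}$. The elements of $X^{[D+1]}$ that violate this congruence form a compact set. By (4), there is therefore a finite $Z_\omega\subseteq I$ such that the congruence holds for all $(D+1)$-cubes whose vertices agree with $\omega$ on $Z_\omega$.

By compactness of $\{0,1\}^I$, there are one finite set $Z$, one number $D$, and primes $p_\zeta$ for $\zeta\subseteq Z$, such that
$$\partial f(c)\equiv0\pmod{p_\zeta}\tag{5}$$
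for every $(D+1)$-cube $c$ in $G$ all of whose vertices meet $Z$ in $\zeta$.

For almost all $K$, the corresponding statement for $f_K$ and $Z_K$ fails, since $f_K$ is not $K$-algebraic. Apply Lemma 8(3) to the function $x\mapsto(f_K(x),x\cap Z_K)$. It gives a violating cube whose vertices lie in a set of size bounded independently of $K$. The ultralimit of these cubes is a cube in $G$ that violates (5). This contradiction proves the theorem. □

## 5 PAC Learning of Subclasses of k-Juntas

Both of our learning algorithms rest on the following observation.

**Lemma 13.** *Let $f$ be $K$-algebraic, and let $m$ be the product of the primes up to $K$. For each bit $\beta$ there is an integer polynomial $R_{f,\beta}$ of degree at most $2K$ such that*
$$f(x)=\beta\iff R_{f,\beta}(x)\equiv0\pmod m.$$

*Proof.* Represent each $f_\zeta$ modulo $p_\zeta$ by an integer polynomial $R_\zeta$ of degree at most $K$. Take $\sum_\zeta(m/p_\zeta)[\![x|_Z=\zeta]\!](R_\zeta(x)-\beta)$. □

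**Theorem 14.** *Let $\mathcal C$ be decidable. Then $\mathrm{Cons}(\mathcal C)$ is in W[2]. If $\mathcal C$ is algebraic, then $\mathrm{Cons}(\mathcal C)$ has a randomized fpt reduction to a problem in W[1]. In that case a consistent $k$-junta in $\mathcal C$, if one exists, can be found in expected fpt time with a W[1] oracle.*

*Proof.* A candidate solution is a tuple $(g,i_1,\dots,i_k)$ with $g\in C_k$.

For the first claim, introduce variables $v_g$ for $g\in C_k$ and $v_{l,i}$ for $l\in[k]$, $i\in[n]$. Under the clauses $\bigvee_gv_g$ and $\bigvee_iv_{l,i}$, a satisfying assignment of weight $k+1$ selects one candidate. For each example $(x,\beta)$, each $g$, and each $\alpha$ with $g(\alpha)\ne\beta$, add the clause
$$\neg v_g\vee\bigvee_{l,i\,:\,x_i\ne\alpha_l}v_{l,i}.$$
These clauses hold exactly when the selected candidate is consistent.

Now let $\mathcal C$ be algebraic and $n\ge2$. We hash the equations of Lemma 13 and verify the resulting short sums. This is in the spirit of the reduction from $k$-SUM to clique in [1].

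Put $\lambda=\lceil\log n\rceil$ and $L=(2^k+k+2)\lambda$. Choose an independent uniform vector $r_{x,\beta}\in\mathbb Z_m^L$ for each example, and consider the equation
$$\sum_{(x,\beta)}R_{g,\beta}(x_{i_1},\dots,x_{i_k})\,r_{x,\beta}=0.\tag{6}$$
A consistent candidate satisfies (6). An inconsistent one does so with probability at most $2^{-L}$. There are at most $2^{2^k}n^k$ candidates, so with probability at least $3/4$ the solutions of (6) are exactly the consistent candidates.

Collecting monomials, (6) takes the form $\sum_SV_{g,S}((i_l)_{l\in S})=0$. Here $S$ ranges over the subsets of $[k]$ of size at most $2K$, and each $V_{g,S}$ is a table of at most $n^{2K}$ vectors. Cut the vectors into pieces of length $\lambda$. The group $\mathbb Z_m^\lambda$ has $n^{O(1)}$ elements.

Form a structure on $[n]\cup\mathbb Z_m^\lambda$ with relations for zero, for addition, and for each piece of each table. Solvability of (6) is expressed by an existential sentence that quantifies the indices, the table entries and the partial sums. Its length depends only on $k$. This is the required reduction.

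To find a solution, fix $g,i_1,\dots,i_k$ one at a time with further oracle calls. Check the result against the sample, and repeat with new random vectors if it is inconsistent. □

**Theorem 15.**

1) *If the members of $\mathcal C$ have unboundedly many relevant variables, then $\mathrm{Cons}(\mathcal C)$ is W[1]-hard.*
2) *If $\mathcal C$ expresses OR, then Log-CNF-SAT has an fpt many-one reduction to $\mathrm{Cons}(\mathcal C)$.*

*Proof.* Both reductions use the following construction. We are given subsets $V_1,\dots,V_k$ of a set $V$ of boolean variables, and for each $l$ a set of *allowed* assignments to $V_l$. The variables of the learning problem are the pairs $(l,\sigma)$ with $\sigma$ allowed for $V_l$.

Let $U_l$ be the set of pairs with first entry $l$. For $l\ne l'$ and $v\in V_l\cap V_{l'}$, let
$$U_{l,l',v}=\{(l,\sigma):\sigma(v)=0\}\cup\{(l',\sigma):\sigma(v)=1\}.$$
A set of at most $k$ pairs meets all these sets if and only if it has the form $J_w=\{(l,w|_{V_l}):l\in[k]\}$ for some $w\in\{0,1\}^V$. In that case it meets each of them exactly once.

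Give the empty assignment the label $\beta$, and give each of these sets the label $1-\beta$. The relevant variables of a consistent function must meet every set labelled $1-\beta$. So the relevant variables of any consistent $k$-junta form a set $J_w$. Conversely, suppose that $g$ has value $\beta$ at 0 and value $1-\beta$ on all assignments of weight one. Then $g$, applied to the variables of any $J_w$, is consistent.

1) By Simon's theorem [21], a function with $N$ relevant variables has a point at which $\Omega(\log N)$ different single-bit changes alter its value. Taking projections, we find one bit $\beta$ such that $C_k$ contains a function $g$ as above for every $k$.

Given a clique instance with parameter $t$, let $V$ consist of the bits of $t$ vertex names. Use one set $V_l$ for each pair of names, and allow the assignments that name adjacent vertices. Then $k=\binom t2$, and a set $J_w$ exists exactly when the graph has a clique of size $t$.

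2) Let the formula have size $s$ and a set $V$ of $N\le\kappa\log s$ variables. Choose $t=O(\kappa^5)$ with $d=d(t)\le t/\kappa$, and take $\beta,g,T_1,\dots,T_k$ from Definition 5. Divide $V$ into $t$ parts of size at most $\lceil N/t\rceil$. Let $V_l$ be the union of the parts indexed by $T_l$, and allow all assignments. The number of learning variables is at most
$$k2^{d\lceil N/t\rceil}\le k2^ds.$$

For each clause $\varphi$, add an example $U_\varphi$ with label $1-\beta$. It contains $(l,\sigma)$ if, for every $i\in T_l$, the assignment $\sigma$ satisfies a literal of $\varphi$ in part $i$.

If some $k$-junta is consistent, then its set $J_w$ meets every $U_\varphi$. Since the sets $T_l$ are nonempty, $w$ satisfies the formula.

Conversely, let $w$ satisfy the formula, and apply $g$ to $J_w$. On $U_\varphi$ its $l$-th argument is $\prod_{i\in T_l}u_i$, where $u_i$ indicates that $w$ satisfies a literal of $\varphi$ in part $i$. Since $u\ne0$, equation (2) gives the value $1-\beta$. The remaining examples are handled by the construction above. □

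If the number of relevant variables in $\mathcal C$ is bounded, exhaustive search takes polynomial time. Together with Theorems 7, 14 and 15, this gives the classification.

**Corollary 16.** *Let $\mathcal C$ be decidable and projection-closed.*

1) *If the number of relevant variables is bounded, then $\mathrm{Cons}(\mathcal C)$ is in P.*
2) *If it is unbounded and $\mathcal C$ is algebraic, then $\mathrm{Cons}(\mathcal C)$ is W[1]-complete under randomized fpt reductions.*
3) *If $\mathcal C$ is not algebraic, then $\mathrm{Cons}(\mathcal C)$ is in W[2], is W[1]-hard, and is at least as hard as Log-CNF-SAT.*

**Corollary 17.** *In case 2), the $k$-juntas in $\mathcal C$ are properly fpt PAC-learnable if and only if every problem in W[1] has a bounded-error fpt algorithm. In case 3), a proper fpt PAC learner gives such an algorithm for Log-CNF-SAT.*

*Proof.* By Occam's razor [7], it suffices for learning to find a hypothesis consistent with $O(\varepsilon^{-1}(2^k+k\log n+\log\delta^{-1}))$ random examples. Theorem 14 does this with a W[1] oracle.

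Conversely, following [20], run a learner on the uniform distribution over a given sample, with $\varepsilon$ below the reciprocal of the sample size. Checking its output decides $\mathrm{Cons}(\mathcal C)$ with bounded error. □

## 6 Learning Subclasses of k-Juntas Exactly

In an *equivalence query*, the learner submits a hypothesis and receives either confirmation or an assignment on which the hypothesis is wrong. In this model the classification needs no complexity assumption.

**Theorem 18.** *If $\mathcal C$ is algebraic, then its $k$-juntas are properly learnable with $n^{O(1)}$ equivalence queries, independently of $k$. If $\mathcal C$ is also decidable, then the learner runs in expected fpt time with a W[1] oracle.*

*Proof.* The learner always submits a $k$-junta in $\mathcal C$ that is consistent with the earlier counterexamples. For decidable $\mathcal C$ it finds one by Theorem 14. We bound the number of rounds by a chain of subgroups, as in [15].

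Let $K$ and $m$ be as in Lemma 13. Map each assignment $x$ to the vector $\mu(x)\in\mathbb Z_m^D$ of its monomials of degree at most $2K$, where $D=O(n^{2K})$. Suppose that the hypothesis $h$ receives a counterexample $x$ with label $\beta$. The polynomial $R_{h,\beta}$ is a linear functional on $\mathbb Z_m^D$. It vanishes on the vectors of all earlier counterexamples with label $\beta$, but not on $\mu(x)$.

So the subgroup generated by the counterexamples with label $\beta$ at least doubles in size. There are therefore at most $2D\log_2m$ counterexamples. □

For the lower bound we apply the counting argument of [3, Section 4] to the functions in (2).

**Theorem 19.** *Suppose that $\mathcal C$ expresses OR. Then no algorithm learns its $k$-juntas with $\gamma(k)n^{O(1)}$ equivalence queries and hypotheses that have at most $\gamma(k)n^{o(1)}$ relevant variables. This holds for every function $\gamma$, and for randomized algorithms with unlimited running time and success probability $1/2$.*

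*Proof.* Fix $t$, and take $\beta,g,T_1,\dots,T_k$ and $d=d(t)$ from Definition 5. Let $s$ tend to infinity. The variables are the pairs $(l,\sigma)$ with $\sigma\in[s]^{T_l}$, so $s\le n\le ks^d$. For $w\in[s]^t$, let $f_w$ be $g$ applied to the variables $(l,w|_{T_l})$.

For a box $B=B_1\times\dots\times B_t\subseteq[s]^t$, define an assignment $x_B$ by
$$x_B(l,\sigma)=[\![\,\sigma_i\notin B_i\text{ for all }i\in T_l\,]\!].$$
By (2), $f_w(x_B)=\beta$ exactly when $w\in B$. Moreover, $f_w(0)=\beta$ for every $w$.

Let $h$ be a hypothesis with at most $\ell$ relevant variables. If $h(0)\ne\beta$, the teacher returns 0. Otherwise, let $B_i$ be the set of values $\sigma_i$ that occur in the relevant variables $(l,\sigma)$ of $h$. Then $B$ has at most $\ell^t$ elements, and $x_B$ is zero on all relevant variables of $h$. Thus $h(x_B)=\beta$. The teacher returns $x_B$, which is a counterexample unless $w\in B$.

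Fix the learner's random choices, and count its output as one more query. The answers above do not depend on $w$, so $q$ queries determine at most $q$ boxes. If $w$ lies in none of them, then all answers are valid and all hypotheses are wrong. For uniform $w$ the learner therefore succeeds with probability at most $q(\ell/s)^t$.

Since $k$ is fixed, $\ell=s^{o(1)}$. Hence
$$q\ge\tfrac12(s/\ell)^t\ge n^{t/d-o(1)}.$$
The exponent $t/d=\Omega(t^{1/5})$ exceeds any constant when $t$ is large. □

**Corollary 20.** *For a projection-closed class $\mathcal C$, the following are equivalent.*

1) *$\mathcal C$ is algebraic.*
2) *$\mathcal C$ does not express OR.*
3) *The $k$-juntas in $\mathcal C$ are properly learnable with $n^{O(1)}$ equivalence queries.*
4) *For some function $\gamma$, they are learnable with $\gamma(k)n^{O(1)}$ equivalence queries and hypotheses that have at most $\gamma(k)n^{o(1)}$ relevant variables.*

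*Proof.* Theorem 18 gives 1) ⇒ 3), and 3) ⇒ 4) is immediate. Theorem 19 gives 4) ⇒ 2). Theorem 7 and Lemma 6 give 2) ⇒ 1). □

## 7 Discussion and Open Problems

We have determined which projection-closed subclasses of juntas are properly learnable with a fixed-parameter number of equivalence queries. The only obstacles are long monomials or clauses, and counting modulo two different primes. The same obstacles separate the consistency problems that we place in W[1] from those that are as hard as Log-CNF-SAT.

The classification of consistency problems is not complete in case 3) of Corollary 16. Classes that contain all monomials are W[2]-hard by [3], but we have not proved this for counting modulo 6. Our reduction would need a representation of OR of constant degree modulo 6, and none exists [22]. Is the consistency problem for this class W[2]-complete, or does it lie strictly between W[1] and W[2]?

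Two quantitative questions also remain. The proof of Theorem 7 gives no explicit bound on $K$, and hence none on the exponent in Theorem 18. We also do not know whether the degree in Theorem 4 can be lowered to the $O(\sqrt n)$ achieved in [4] without disjointness.
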